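\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\bs}{\bar\sigma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\score}{score}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Robust matching of correlated geometric models\\ in the low-dimensional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
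\maketitle

\begin{abstract}
Two complete weighted graphs record the inner products, or the distances, within two noisy copies of a cloud of $n$ Gaussian points in $\R^d$, and the task is to recover the hidden correspondence between their vertices. For noise level $\sigma$ and $5\le d=O(\log n)$, Gong and Li proved that the Umeyama algorithm achieves almost exact recovery if $\sigma=o(d^{-3}n^{-1/d})$ and exact recovery if $\sigma=o(d^{-3}n^{-2/d})$.

We give a polynomial-time algorithm that tolerates more noise, works for all $1\le d=O(\log n)$ and for non-Gaussian points, and withstands an adversary who rewrites all weights at up to $n/12$ vertices. With $m$ corrupted vertices it makes at most $2m+N$ errors with high probability, where $\E N\le n^2(C\sigma)^d$. It reaches the order of the information threshold for exact recovery whenever $d\le 2\log n/\log\log n$, and that for almost exact recovery whenever $d=O(\sqrt{\log n})$. In the remaining dimensions it loses a factor $O(\sqrt{d/\log d})$ in place of $d^3$, and this factor can be removed in time $n^{O(1)}\exp(o(d^2))$.
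\end{abstract}

\section{Introduction}

This paper is about matching two geometric models when some of their vertices cannot be trusted. Let $\pi^*$ be an unknown permutation of $[n]=\{1,\dots,n\}$, let $X_1,\dots,X_n,Z_1,\dots,Z_n$ be independent standard Gaussian vectors in $\R^d$, and put
\begin{equation}\label{eq-model}
Y_a=X_{\pi^*(a)}+\sigma Z_a,\qquad a\in[n].
\end{equation}
The \emph{dot-product model} consists of the matrices $A_{ij}=\langle X_i,X_j\rangle$ and $B_{ab}=\langle Y_a,Y_b\rangle$. An estimator $\widehat\pi$ is judged by its number of errors $\dH(\widehat\pi,\pi^*)=\#\{a:\widehat\pi(a)\ne\pi^*(a)\}$. For $d=o(\log n)$, Wang, Wu, Xu and Yolou \cite{WWXY22} located the information thresholds at $\sigma\asymp n^{-1/d}$ for almost exact recovery ($o(n)$ errors) and at $\sigma\asymp n^{-2/d}$ for exact recovery. Gong and Li \cite{GL24} showed that the Umeyama algorithm \cite{Umeyama88}, which takes polynomial time, comes within a factor $d^3$ of both.

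We reduce this factor, remove it in a wide range of dimensions, and do so in a harder model. An adversary inspects $\pi^*$ and all the vectors, and selects sets $S_A,S_B\subset[n]$ of \emph{corrupted} vertices. It then hands us any two real symmetric matrices $A',B'$ such that
\begin{equation}\label{eq-corruption}
A'_{ij}=A_{ij}\ \text{ for } i,j\notin S_A,\qquad B'_{ab}=B_{ab}\ \text{ for } a,b\notin S_B .
\end{equation}
We write $m=|S_A|+|S_B|$, so that $m=0$ is the setting of \cite{GL24}. Neither the sets nor $m$ are revealed, and $A',B'$ need not have low rank. The adversary does not see the random choices of the algorithm. The Umeyama algorithm is not suited to this model. It pairs the principal axes of the two clouds in order of length, and moving one point far along the shortest axis already changes that order.

Our algorithm works with \emph{pairs} $e=(i,a)\in[n]^2$, where $i$ is a vertex of $A'$ and $a$ is a vertex of $B'$. Two pairs $e=(i,a)$ and $f=(j,b)$ \emph{conflict} if $i=j$ or $a=b$. A \emph{partial matching} is a set of pairs no two of which conflict. The \emph{residual} of $e$ and $f$ is
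\[
R(e,f)=A'_{ij}-B'_{ab}.
\]
Given an upper bound $\bs>0$ for $\sigma$, and constants $C_1,C_2,C_3$ to be fixed later, set
\begin{equation}\label{eq-parameters}
\theta=C_1\bs\sqrt d,\qquad \Omega=C_2n^{1/d},\qquad L=\lceil C_3\Omega^2\bs^2d\rceil,\qquad k=\Big\lceil\frac{9L+14\log\log n}{\log(1/\bs)}\Big\rceil,
\end{equation}
and let $\omega_l=l\Omega/L$ for the integers $L\le l\le 2L$. We say that $e$ \emph{agrees} with $f$ if $|R(e,f)|\le\theta/2$. For a partial matching $I$, let $\core(I)$ be the set of $e\in I$ that agree with at least $n/10$ members of $I$.

\begin{algorithm}[ht]
\caption{Robust Spectral Matching}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the matrices $A',B'$, the dimension $d$ and the noise bound $\bs$.
\FOR{every tuple $(f_0,\dots,f_k)$ of pairs (the \emph{seeds})}
\STATE Let $I=\emptyset$. Let $V$ be the set of pairs $e$ that conflict with no seed and satisfy $\sum_{s=1}^k(R(e,f_s)-R(e,f_0))^2\le k\theta^2$.\label{line-V}
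\WHILE{$V\ne\emptyset$}
\STATE Among the matrices $(\exp(\ii\omega_lR(e,f)))_{e,f\in V}$ with $L\le l\le 2L$, take one of largest operator norm. Let $u,v$ be a top pair of unit left and right singular vectors.
\STATE Draw $e\in V$ with probability $(|u_e|^2+|v_e|^2)/2$. Add $e$ to $I$, and delete from $V$ both $e$ and all pairs that conflict with it.
\ENDWHILE
\STATE Record $\core(I)$.
\ENDFOR
\STATE Let $J$ be a largest recorded core (if $J=\emptyset$, output the identity). For each pair $e$, let $\score(e)$ be the length of the shortest closed interval that contains $R(e,f)$ for more than half of the pairs $f\in J$.\label{line-score}
\STATE Go through all $n^2$ pairs in increasing order of score, and accept each pair that conflicts with none accepted before.\label{line-greedy}
\STATE \textbf{Output}: the permutation $\widehat\pi$ with $\widehat\pi(a)=i$ for each accepted pair $(i,a)$.
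\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} runs in time $n^{2k+O(1)}$. As in \cite{GL24}, we compute with real numbers and treat spectral decomposition as a polynomial-time operation. To describe the range in which $k$ is bounded, define
\begin{equation}\label{eq-eta}
\eta=\min\Big\{1,\ \frac{\sqrt{\log n+d\log d}}{d}\Big\},\qquad
\kappa=\frac{d\,\bs^2n^{2/d}}{\log(1/\bs)} .
\end{equation}

\begin{thm}[Almost exact recovery]\label{thm-almost}
For every $K\ge2$ there are positive constants $c_0,C_0,C_1,C_2,C_3$ for which the following holds. Let $1\le d\le K\log n$ and $\sigma\le\bs\le c_0n^{-1/d}$, and consider the dot-product model with $m\le n/12$ corrupted vertices. With probability $1-o(1)$, uniformly over the adversary, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq-main}
\dH(\widehat\pi,\pi^*)\le 2m+N,
\end{equation}
where $N$ depends only on the uncorrupted sample and $\E N\le n^2(C_0\sigma)^d$. In particular, if $\sigma=o(n^{-1/d})$, then $\dH(\widehat\pi,\pi^*)\le 2m+o(n)$ with probability $1-o(1)$. The running time is $n^{O(1+\kappa)}$, which is polynomial in $n$ whenever $\bs\le c_0\eta n^{-1/d}$.
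\end{thm}

\begin{thm}[Exact recovery]\label{thm-exact}
In the setting of Theorem~\ref{thm-almost}, suppose that $\sigma=o(n^{-2/d})$. With probability $1-o(1)$, whenever $\widehat\pi(a)\ne\pi^*(a)$, one of the two vertices of the pair $(\pi^*(a),a)$ is corrupted or is matched by $\widehat\pi$ to a corrupted vertex. Hence $\dH(\widehat\pi,\pi^*)\le2m$, and $\widehat\pi=\pi^*$ if $m=0$.
\end{thm}

\begin{remark}
The choice $\bs=c_0\eta n^{-1/d}$ gives one polynomial-time algorithm that does not need to know $\sigma$. Its sufficient conditions on $\sigma$ compare with those of \cite{GL24} as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Gong and Li \cite{GL24} & this paper\\ \hline
almost exact recovery & $o(d^{-3}n^{-1/d})$ & $o(\eta n^{-1/d})$\\
exact recovery & $o(d^{-3}n^{-2/d})$ & $o(\min\{n^{-2/d},\eta n^{-1/d}\})$\\
dimension & $5\le d=O(\log n)$ & $1\le d=O(\log n)$\\
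corrupted vertices & none & $m\le n/12$, costing $2m$ errors
\end{tabular}
\end{center}
For large $n$ we have $\eta\ge\sqrt{\max\{1,\log d\}/d}$. If $d=O(\sqrt{\log n})$, then $\eta\asymp1$, and the almost exact threshold is reached. If $d\log d\le2\log n$, and in particular if $d\le2\log n/\log\log n$, then $\eta\ge n^{-1/d}$, and the exact threshold is reached. Gong and Li asked whether the absence of an information-computation gap persists when $d\to\infty$. At the level of the order of $\sigma$, the answer in these ranges is yes.
\end{remark}

\begin{remark}
Both terms in \eqref{eq-main} have the right form. If $\pi^*$ is uniform and the adversary erases $m$ fixed vertices of $B$, then their partners are uniformly shuffled given the observations, so every estimator makes at least $m-1$ errors on average. If $m=0$, every estimator makes at least $c^d\min\{n^2\sigma^d,n\}$ errors on average, for an absolute constant $c>0$, even when it sees the vectors themselves \cite[Theorem 1.1]{SO24}.
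\end{remark}

\begin{remark}
We do not obtain polynomial time when $\eta n^{-1/d}\ll\sigma\ll n^{-1/d}$. There we may take $\bs=\sigma$. Since $\log(1/\bs)\ge d^{-1}\log n$, the running time is then $n^{O(1)}\exp(o(d^2))$. We do not know whether super-polynomial time is necessary in this window when $m\asymp n$. We have not optimized the constant $1/12$ or the degree of the polynomial, and our algorithm is far slower than Umeyama's for small $d$.
\end{remark}

In the \emph{distance model} the two matrices have entries $\|X_i-X_j\|$ and $\|Y_a-Y_b\|$. The double centering used in \cite{GL24} would spread a corruption over all entries. We instead transform each entry separately, and take
\begin{equation}\label{eq-distance}
A_{ij}=-\tfrac12\|X_i-X_j\|^2,\qquad B_{ab}=\sigma^2d-\tfrac12\|Y_a-Y_b\|^2 .
\end{equation}

\begin{thm}[Recovery in the distance model]\label{thm-distance}
Theorems~\ref{thm-almost} and \ref{thm-exact} hold for the matrices \eqref{eq-distance}. If $\sigma\le d^{-1/2}$, they also hold with the term $\sigma^2d$ omitted, so that $\sigma$ need not be known.
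\end{thm}

All three theorems are instances of one result, which needs neither Gaussianity nor rotation invariance. Let $(X_i)$ and $(Z_i)$ be two independent i.i.d.\ sequences in $\R^d$, define $Y_a$ by \eqref{eq-model}, and for measurable functions $\alpha,\beta:\R^d\to\R$ let
\begin{equation}\label{eq-general}
A_{ij}=\langle X_i,X_j\rangle+\alpha(X_i)+\alpha(X_j),\qquad B_{ab}=\langle Y_a,Y_b\rangle+\beta(Y_a)+\beta(Y_b).
\end{equation}
The two laws and the two functions may depend on $n$ and are unknown to the algorithm. We assume:
\begin{itemize}
\item[(A1)] $\E\exp\langle v,X_1\rangle$ and $\E\exp\langle v,Z_1\rangle$ are at most $\exp(K^2\|v\|^2/2)$ for all $v\in\R^d$.
\item[(A2)] For $1\le r\le d$, the orthogonal projection of $X_1$ onto any $r$-dimensional subspace has a density bounded by $K^r$.
\item[(A3)] $\E[(\alpha(X_1)-\beta(X_1+\sigma Z_1))^2]\le K^2\sigma^2d$.
\end{itemize}

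\begin{thm}[Recovery for general distributions]\label{thm-general}
Theorems~\ref{thm-almost} and \ref{thm-exact} hold for the matrices \eqref{eq-general} under \textup{(A1)--(A3)}.
\end{thm}

For example, $X_1$ may be a centered Gaussian vector whose covariance has eigenvalues in $[K^{-2},K^2]$. By \cite{RV15}, it may also have independent centered coordinates that are uniformly sub-Gaussian and have uniformly bounded densities. The noise may be discrete.

\subsection{Backgrounds and related works}

When the vectors themselves are observed, recovering $\pi^*$ is the problem of database alignment, or geometric planted matching. Its thresholds were studied in \cite{DCK19,KNW22} for Gaussian vectors and in \cite{SO24} for general laws. Observing only the Gram matrices hides an orthogonal transformation as well, and the problem is then also called Procrustes matching. The estimator of \cite{WWXY22} optimizes over this transformation, which a net search does in polynomial time for bounded $d$. The work closest to ours is \cite{GL24}, whose bounds are, as far as we know, the best published polynomial-time guarantees for $1\ll d=O(\log n)$.

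Even, Ganassali, Maier and Massouli\'e \cite{EGMM24} later gave information-theoretic results in low and high dimension and analyzed an alternating algorithm. When $d$ exceeds a large power of $\log n$, Niu, Schramm and Xu \cite{NSX26} achieved exact recovery in polynomial time at constant correlation, and Huang, Jiao, Li and Li \cite{HJLL26} did so for binary geometric graphs. Wang and Hu \cite{WH26} treated an unknown joint Gaussian law, with a polynomial-time decoder in fixed dimension. These results concern uncorrupted data.

Graph matching with corrupted vertices was studied for Erd\H{o}s--R\'enyi graphs by Ameen and Hajek \cite{AH24}. For dense models with independent edge weights, Li \cite{Li24} gave an efficient algorithm that tolerates the corruption of a principal minor of size $n/(\log n)^{20}$. For point clouds with outliers, Hur and Khoo \cite{HK23} analyzed matching by distance profiles, and Wu, Khoo and Wang \cite{WKW26} identified inliers from the overlap of two Gram matrices.

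Several parts of our algorithm have precedents. Rounding the top eigenvector of a matrix indexed by pairs is the method of Leordeanu and Hebert \cite{LH05}; see also \cite{FQR+20}. Guessing a few correspondences and checking the outcome goes back to \cite{FB81}. Deleting an index sampled from a top eigenvector is the spectral cleaning step of \cite{AJK+22,IS24}, which was brought to graph matching in \cite{Li24}. Our score is the shortest half used in least median of squares estimation \cite{Rousseeuw84}.

The new ingredient is the choice and analysis of the oscillating matrix $\exp(\ii\omega R(e,f))$. The frequency $\omega\asymp n^{1/d}$ resolves individual points, and Plancherel's theorem makes the block of wrong pairs small (Proposition~\ref{prop-false}). Noise damps the block of correct pairs by a factor no worse than $\exp(-O(L))$ (Proposition~\ref{prop-true}), and the seeds thin out the wrong pairs enough to make up for this. Both estimates survive the deletion of vertices, which is the source of robustness. As a result, with probability nearly $1/2$ or more, a sampled pair is either correct or uses up a corrupted vertex.

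\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the operator norm. The imaginary unit is $\ii$, and logarithms are to the base $\ee$. The restriction of a vector $u$ to a set $F$ of coordinates is $u_F$. The letters $c,C$ stand for positive constants that depend only on $K$ and may change between lines, and the same dependence is allowed in $O(\cdot)$ and $\asymp$. Constants with a subscript keep their value. All limits are taken as $n\to\infty$, and $n$ is assumed to be large.

\section{Proofs of the main theorems}

We work in the model \eqref{eq-general} under (A1)--(A3). The Gaussian dot-product model is the case $\alpha=\beta=0$, so the proofs of Theorems~\ref{thm-almost} and \ref{thm-exact} below also prove Theorem~\ref{thm-general}. After relabeling, $\pi^*$ is the identity. We fix $\gamma=10^{-3}$. The constants $C_1,C_2,C_3$ are chosen in terms of $K$ alone, and $c_0$ is chosen last. Since $\Omega\bs\le C_2c_0$, a small $c_0$ ensures that
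\begin{equation}\label{eq-Lk}
1\le L\le\min\Big\{d,\ 1+\frac{\log n}{100}\Big\},\qquad 1\le k\le d .
\end{equation}
For the last inequality, note that $d\log(1/\bs)\ge 9d+\log n\ge9L+14\log\log n$ if $c_0\le\ee^{-9}$.

A pair $(i,a)$ is \emph{true} if $i=a$ and \emph{false} otherwise. It is \emph{clean} if $i\notin S_A$ and $a\notin S_B$. A partial matching contains at most $m$ pairs that are not clean. Let $R^\circ((i,a),(j,b))=A_{ij}-B_{ab}$ be the uncorrupted residual, so that $R(e,f)=R^\circ(e,f)$ when $e$ and $f$ are clean. For true pairs we have $R^\circ((i,i),(j,j))=\Delta_{ij}+g_i+g_j$, where $g_i=\alpha(X_i)-\beta(Y_i)$ and
\begin{equation}\label{eq-Delta}
\Delta_{ij}=\langle X_i,X_j\rangle-\langle Y_i,Y_j\rangle=-\sigma\big(\langle X_i,Z_j\rangle+\langle Z_i,Y_j\rangle\big).
\end{equation}

We record some elementary facts. By independence, $Y_1$ satisfies (A2), and it satisfies (A1) with $2K$ in place of $K$. Let $U$ be one of $X_1,Y_1,Z_1$, and let $\xi$ be an independent standard Gaussian vector. For $0\le x\le 1/(8K^2)$,
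\begin{equation}\label{eq-mgf}
\E\exp(x\|U\|^2/2)=\E\exp(\sqrt x\langle \xi,U\rangle)\le(1-4K^2x)^{-d/2}\le\exp(4K^2xd).
\end{equation}
In particular $\E\|U\|^q\le(C\sqrt d)^q$ for $1\le q\le 2d$. Finally,
\begin{equation}\label{eq-volume}
\text{a ball of radius $\rho\sqrt r$ in $\R^r$ has volume at most $(5\rho)^r$.}
\end{equation}

\subsection{Comparison between true and false pairs}

The two propositions of this subsection concern the uncorrupted sample. The first says that every large set of true pairs produces a large singular value at one of our frequencies. Let $\mathcal E_0$ be the event that every $T\subset[n]$ with $|T|\ge\gamma n$ satisfies
\begin{equation}\label{eq-E0}
\max_{L\le l\le2L}\Big\|\big(\exp(\ii\omega_lR^\circ((i,i),(j,j)))\big)_{i,j\in T}\Big\|_{\op}\ge\frac{\gamma n}{4\cdot 9^{L}} .
\end{equation}

\begin{proposition}\label{prop-true}
The event $\mathcal E_0$ has probability $1-o(1)$.
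\end{proposition}

\begin{proof}
For $i\ne j$, each inner product on the right of \eqref{eq-Delta} involves two independent vectors. By (A1), \eqref{eq-mgf} and the Cauchy--Schwarz inequality, $\E\exp(x\Delta_{ij}/\bs)\le\exp(Cx^2d)$ for $|x|\le c$. We may take $x=\pm248\,\Omega\bs$ because $c_0$ is small. With $C_3=248^2C$, this gives
\[
\Pb\big(\Omega|\Delta_{ij}|>L/8\big)\le2\exp\big(-31L+C_3\Omega^2\bs^2d\big)\le2\ee^{-30L}\le\frac{\gamma^2}{100\cdot9^L}.
\]
Let $Q$ be the number of $(i,j)\in[n]^2$ with $\Omega|\Delta_{ij}|>L/8$. The diagonal contributes at most $n$. The rest has variance at most $4n^3$, since terms with disjoint indices are independent. By \eqref{eq-Lk} we have $81^L\le81n^{0.05}$. Chebyshev's inequality therefore shows that, with probability $1-o(1)$,
\begin{equation}\label{eq-Q}
Q\le\frac{\gamma^2n^2}{8\cdot9^L}.
\end{equation}

We show that \eqref{eq-Q} implies $\mathcal E_0$ by extrapolating from the frequencies $\omega_l$ to frequency zero, in the spirit of Tur\'an's power sum method \cite{Turan84}. Define
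\[
P(z)=\sum_{s=L}^{2L}\binom{2L}{s}z^s(1-z)^{2L-s}=:\sum_{l=L}^{2L}p_lz^l .
\]
Then $\sum_l|p_l|\le\sum_s\binom{2L}s2^{2L-s}\le9^L$. If $|z|=1$ and $|1-z|\le1/8$, the expansion of $(z+(1-z))^{2L}$ gives $|1-P(z)|\le4^L8^{-L}\le1/2$. Put $z_{ij}=\exp(\ii\Omega\Delta_{ij}/L)$. All but at most $Q$ of these numbers are within $1/8$ of $1$. So, for $|T|\ge\gamma n$,
\[
\operatorname{Re}\sum_{i,j\in T}P(z_{ij})\ge\frac{|T|^2-Q}2-9^LQ\ge\frac{|T|^2}4 .
\]
Hence $|\sum_{i,j\in T}z_{ij}^l|\ge9^{-L}|T|^2/4$ for some $L\le l\le2L$, and the matrix $(z_{ij}^l)_{i,j\in T}$ has norm at least $9^{-L}|T|/4$. The matrix in \eqref{eq-E0} is obtained from it by multiplying on both sides by the unitary matrix $\operatorname{diag}(\exp(\ii\omega_lg_i))$.
\end{proof}

The second proposition bounds the block of false pairs that pass a test $h$. It is important that the first term of the bound has no logarithmic factor, since this is what lets us reach the threshold when $d$ grows slowly.

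\begin{proposition}\label{prop-false}
Let $t=(\log n)^3$, $H\subset[n]$ and $n^{-1/2}\le p\le1$. Let $\omega>0$ be such that $\lambda:=(2\pi K^2/\omega)^d\le1/n$. Let $h:\R^d\times\R^d\to\{0,1\}$ be a deterministic measurable function with $\E h(X_1,y)\le p$ and $\E h(x,Y_1)\le p$ for all $x,y$. Let $W$ be the matrix indexed by the false pairs $(i,a)\in H^2$ with $h(X_i,Y_a)=1$, with entries
\[
W_{(i,a),(j,b)}=\exp\big(\ii\omega(\langle X_i,X_j\rangle-\langle Y_a,Y_b\rangle)\big).
\]
Then $\|W\|_{\op}\le Cn(n\lambda+t\sqrt p)$ with probability at least $1-\ee^{-t/2}$.
\end{proposition}

We pass from an integral operator to $W$ by sampling its four variables one at a time. Iterating a matrix concentration inequality in this way is a known device; see \cite{BLNvH25}. Each step uses the following lemma.

\begin{lemma}\label{lem-sampling}
Let $\Xi_1,\dots,\Xi_q$ be independent random positive semidefinite operators on a separable Hilbert space. Suppose that $\|\Xi_i\|_{\op}\le \rho$ for all $i$, where $\rho\ge1$, and that $\sum_i\E\tr \Xi_i\le n^4$. Then, for $t\ge1$,
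\[
\Pb\Big(\Big\|\sum_i\Xi_i\Big\|_{\op}>8\max\Big\{\Big\|\sum_i\E \Xi_i\Big\|_{\op},\,t\rho\Big\}\Big)\le4n^4\ee^{-t}.
\]
\end{lemma}

\begin{proof}
In finite dimension we use the intrinsic matrix Chernoff bound \cite[Theorem 7.2.1]{Tropp15}. It states that if $\Gamma\succeq\sum_i\E \Xi_i$, $\mu=\|\Gamma\|_{\op}$ and $\varepsilon\ge\rho/\mu$, then
\[
\Pb\Big(\Big\|\sum_i\Xi_i\Big\|_{\op}\ge(1+\varepsilon)\mu\Big)\le\frac{2\tr\Gamma}{\mu}\Big(\frac{\ee^\varepsilon}{(1+\varepsilon)^{1+\varepsilon}}\Big)^{\mu/\rho}.
\]
Obtain $\Gamma$ from $\sum_i\E \Xi_i$ by raising its top eigenvalue to the maximum in the statement. Then $\tr\Gamma/\mu\le n^4+1$, and $\varepsilon=7$ gives the claim. In general, apply this to the compressions onto an increasing sequence of finite-dimensional subspaces with dense union. Compression does not increase norms or traces, and the norms of the compressed sums increase to $\|\sum_i\Xi_i\|_{\op}$.
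\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-false}]
\emph{Step 1: four independent samples.} Fix a coloring $\chi:H\to\{1,2,3,4\}$. Let $W^\chi$ keep the entries of $W$ with $(\chi(i),\chi(a),\chi(j),\chi(b))=(1,2,3,4)$, and set all other entries to zero. Define the independent random measures
\[
\mu_1=\sum_{\chi(i)=1}\delta_{X_i},\quad\mu_2=\sum_{\chi(a)=2}\delta_{Y_a},\quad\mu_3=\sum_{\chi(j)=3}\delta_{X_j},\quad\mu_4=\sum_{\chi(b)=4}\delta_{Y_b}.
\]
Each mean $\bar\mu_s=\E\mu_s$ is the law of $X_1$ or $Y_1$ multiplied by a number at most $n$. For $\nu_s\in\{\mu_s,\bar\mu_s\}$, let $\mathcal T(\nu_1,\nu_2,\nu_3,\nu_4):L^2(\nu_3\otimes\nu_4)\to L^2(\nu_1\otimes\nu_2)$ be the integral operator with kernel
\[
h(x,y)\,\ee^{\ii\omega\langle x,x'\rangle}\,\ee^{-\ii\omega\langle y,y'\rangle}\,h(x',y').
\]
Almost surely the atoms are distinct, and then $\|W^\chi\|_{\op}=\|\mathcal T(\mu_1,\mu_2,\mu_3,\mu_4)\|_{\op}$. Also let $\mathcal F(\nu,\nu'):L^2(\nu')\to L^2(\nu)$ be the operator with kernel $\ee^{\ii\omega\langle x,x'\rangle}$.

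Each of these operators has squared Hilbert--Schmidt norm at most $n^4$. If we freeze one input variable of such an operator $\mathcal S$ at the value $z$, we get an operator $\mathcal S_z$ in the remaining variables, which we call a \emph{slice}. We have $\mathcal S\mathcal S^*=\int\mathcal S_z\mathcal S_z^*\,\mathrm d\nu_s(z)$, where $\nu_s$ is the measure of the frozen variable. For an output variable the same holds after passing to the adjoint. Lemma~\ref{lem-sampling} thus gives the following rule.
\begin{itemize}
\item[$(*)$] Condition on the other measures, and suppose that all slices in the $s$-th variable have squared norm at most $\rho$, where $\rho\ge1$. If the squared norm of the operator is $x$ when $\nu_s=\bar\mu_s$, then it is at most $8\max\{x,t\rho\}$ when $\nu_s=\mu_s$, except with probability $4n^4\ee^{-t}$.
\end{itemize}

\emph{Step 2: the Fourier operators.} Let $\varphi\le K^d$ be the density of $X_1$ or of $Y_1$. By Plancherel's theorem, for $\psi\in L^2(\varphi)$,
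\[
\int\Big|\int\ee^{\ii\omega\langle x,x'\rangle}\psi(x')\varphi(x')\,\mathrm dx'\Big|^2\varphi(x)\,\mathrm dx\le K^d\Big(\frac{2\pi}\omega\Big)^d\int|\psi|^2\varphi^2\le\lambda\int|\psi|^2\varphi .
\]
So $\mathcal F(\bar\mu_1,\bar\mu_3)$ and $\mathcal F(\bar\mu_2,\bar\mu_4)$ have squared norm at most $n^2\lambda\le n$. The operator $\mathcal T(\bar\mu_1,\dots,\bar\mu_4)$ is the tensor product of the first with the complex conjugate of the second, multiplied on both sides by $h$. Therefore
\begin{equation}\label{eq-population}
\|\mathcal T(\bar\mu_1,\bar\mu_2,\bar\mu_3,\bar\mu_4)\|_{\op}\le n^2\lambda .
\end{equation}
The slices of $\mathcal F$ are vectors of squared norm at most $n$. Three applications of $(*)$ give
\begin{equation}\label{eq-F}
\|\mathcal F(\mu_1,\bar\mu_3)\|_{\op}^2\le8tn,\qquad\|\mathcal F(\mu_2,\bar\mu_4)\|_{\op}^2\le8tn,\qquad\|\mathcal F(\mu_1,\mu_3)\|_{\op}^2\le64tn .
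\end{equation}

\emph{Step 3: sampling $\mathcal T$.} Let $D(\nu,\nu')$ be the larger of the $\nu$-essential supremum of $x\mapsto\int h(x,y)\,\mathrm d\nu'(y)$ and the $\nu'$-essential supremum of $y\mapsto\int h(x,y)\,\mathrm d\nu(x)$. By assumption $D(\bar\mu_3,\bar\mu_4)\le np$. By the scalar Chernoff bound, $D(\mu_1,\mu_2)\le2np$ except with probability $2n\ee^{-np/3}$.

The slice of $\mathcal T$ at $y'$ sends $\psi\in L^2(\nu_3)$ to the function
\[
(x,y)\mapsto h(x,y)\,\ee^{-\ii\omega\langle y,y'\rangle}\,\big[\mathcal F(\nu_1,\nu_3)\big(h(\cdot,y')\psi\big)\big](x).
\]
Integrating first over $y$ shows that its squared norm is at most $D(\nu_1,\nu_2)\|\mathcal F(\nu_1,\nu_3)\|_{\op}^2$. The other three variables are symmetric. We replace $\bar\mu_s$ by $\mu_s$ in the order $s=1,2,3,4$. The squared norms of the slices at the four steps are then at most
\begin{align*}
s=1:&\quad D(\bar\mu_3,\bar\mu_4)\|\mathcal F(\bar\mu_2,\bar\mu_4)\|_{\op}^2, &
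s=2:&\quad D(\bar\mu_3,\bar\mu_4)\|\mathcal F(\mu_1,\bar\mu_3)\|_{\op}^2,\\
s=3:&\quad D(\mu_1,\mu_2)\|\mathcal F(\mu_2,\bar\mu_4)\|_{\op}^2, &
s=4:&\quad D(\mu_1,\mu_2)\|\mathcal F(\mu_1,\mu_3)\|_{\op}^2 .
\end{align*}
The $s$-th quantity is determined by $\mu_1,\dots,\mu_{s-1}$. Outside the exceptional events above, each is at most $\rho=128tn^2p$, by \eqref{eq-F}. Starting from \eqref{eq-population}, four applications of $(*)$ give
\[
\|W^\chi\|_{\op}\le\zeta:=64\max\{n^2\lambda,\ 12tn\sqrt p\},
\]
except with total probability at most $\delta:=28n^4\ee^{-t}+2n\ee^{-np/3}$.

\emph{Step 4: removing the coloring.} Write $W=W'+W''$, where $W'$ keeps the entries for which $i,a,j,b$ are distinct. For a uniformly random coloring, $W'=256\,\E_\chi W^\chi$. Since $\|W^\chi\|_{\op}\le n^2$ always, we have $\E(\E_\chi\|W^\chi\|_{\op}-\zeta)_+\le n^2\delta$. Hence $\|W'\|_{\op}\le256(\zeta+1)$ except with probability $n^2\delta$.

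By the scalar Chernoff bound, except with probability $2n\ee^{-np/3}$, each element of $H$ is the first coordinate of at most $2np$ pairs indexing $W$, and the second coordinate of at most $2np$. Since these pairs are false, a nonzero entry of $W''$ has $\{i,a\}\cap\{j,b\}\ne\emptyset$. So each row and column of $W''$ has at most $8np$ nonzero entries, and $\|W''\|_{\op}\le8np$. Adding the two bounds proves the proposition, as $n^2\delta+2n\ee^{-np/3}\le\ee^{-t/2}$.
\end{proof}

\subsection{Proofs of Almost Exact Recovery}

We first define three more events for the uncorrupted sample. We then show that on their intersection with $\mathcal E_0$ the algorithm succeeds against every corruption.

Let $c_1=\gamma/(10K)$, and let $C_4$ be a large constant. Call $i\in[n]$ \emph{regular} if $\|X_i\|+\|Z_i\|\le C_4\sqrt d$ and $|g_i|\le C_4\sigma\sqrt d$. Let $\mathcal E_1$ be the event that the following statements hold, and that (iii) and (iv) also hold with $Y$ in place of $X$.
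\begin{itemize}
\item[(i)] $\sum_j(\langle v,Y_j\rangle^2+\langle v,Z_j\rangle^2)\le C_4n\|v\|^2$ for all $v\in\R^d$.
\item[(ii)] At most $\gamma n$ indices are not regular.
\item[(iii)] For all $1\le s\le d$ and $j_0,\dots,j_{s-1}\in[n]$, at most $\gamma n$ of the points $X_j$ are at distance less than $c_1\sqrt{d-s+1}$ from the affine hull of $X_{j_0},\dots,X_{j_{s-1}}$.
\item[(iv)] For all $i\ne a$, every interval of length at most $c_1\|X_i-X_a\|$ contains $\langle X_i-X_a,X_j\rangle$ for at most $\gamma n$ indices $j$.
\end{itemize}

\begin{lemma}\label{lem-E1}
The event $\mathcal E_1$ has probability $1-o(1)$.
\end{lemma}

\begin{proof}
For unit vectors $u\in\R^n$ and $v\in\R^d$, the sum $\sum_ju_j\langle v,Y_j\rangle$ is sub-Gaussian with variance proxy $4K^2$, and likewise for $Z$. A union bound over $1/4$-nets of the two spheres gives (i). By Markov's inequality and (A3), an index fails to be regular with probability at most $\gamma/2$, so Hoeffding's inequality gives (ii).

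For (iii), condition on the $s$ given points and project onto a subspace of dimension $d-s+1$ orthogonal to their affine hull. By (A2) and \eqref{eq-volume}, each other point is too close with probability at most $(5Kc_1)^{d-s+1}\le\gamma/2$. By Hoeffding's inequality the statement fails with probability at most $\ee^{-cn}$, and there are $\exp(O(\log^2n))$ choices of indices.

For (iv), condition on $X_i$ and $X_a$. By (A2), each of the other $n-2$ inner products falls in a given interval of this length with probability at most $Kc_1\le\gamma/2$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the statement holds for all intervals at once, except with probability $\ee^{-cn}$. We finish by a union bound over $i,a$. The same arguments apply to $Y$.
\end{proof}

On $\mathcal E_1$, formula \eqref{eq-Delta} and (i) give
\begin{equation}\label{eq-row}
\sum_{j}\Delta_{aj}^2\le C\sigma^2n(\|X_a\|+\|Z_a\|)^2\qquad\text{for every }a\in[n].
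\end{equation}
Since $\Delta$ is symmetric, we can fix $C_1$ so large that, on $\mathcal E_1$,
\begin{equation}\label{eq-regular}
\sum_{i\text{ regular}}R^\circ((i,i),(j,j))^2\le\frac{\gamma\theta^2n}{4}\qquad\text{for every regular }j.
\end{equation}

Next we describe the test performed by a tuple $\mathbf f=(f_0,\dots,f_r)$ of pairs $f_s=(j_s,b_s)$, where $1\le r\le d$. Let $G$ and $G'$ be the $r\times d$ matrices with rows $X_{j_s}-X_{j_0}$ and $Y_{b_s}-Y_{b_0}$. For every pair $e=(i,a)$,
\[
\big(R^\circ(e,f_s)-R^\circ(e,f_0)\big)_{s=1}^r=GX_i-G'Y_a+w,
\]
where $w_s=\alpha(X_{j_s})-\alpha(X_{j_0})-\beta(Y_{b_s})+\beta(Y_{b_0})$. Define
\[
h_{\mathbf f}(x,y)=\mathbf 1\{\|Gx-G'y+w\|\le\theta\sqrt r\},
\]
and say that $(i,a)$ \emph{passes} $\mathbf f$ if $h_{\mathbf f}(X_i,Y_a)=1$. For clean seeds and a clean pair, this is the inequality in line~\ref{line-V} of the algorithm.

Call $\mathbf f$ \emph{spread} if, for each $1\le s\le r$, the point $X_{j_s}$ is at distance at least $c_1\sqrt{d-s+1}$ from the affine hull of $X_{j_0},\dots,X_{j_{s-1}}$, and the same holds for the points $Y_{b_s}$. Both this property and the function $h_{\mathbf f}$ are determined by the vectors whose indices occur in $\mathbf f$. For a spread tuple,
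\[
\det(GG^\top)\ge c_1^{2r}\,d(d-1)\cdots(d-r+1)\ge c_1^{2r}(d!)^{r/d}\ge(c_1^2d/\ee)^r ,
\]
and likewise for $G'$. Let $X,Y$ be fresh copies of $X_1,Y_1$. By (A2), $GX$ has a density bounded by $K^r\det(GG^\top)^{-1/2}$, and similarly for $G'Y$. With \eqref{eq-volume} and $C_5=5\sqrt\ee KC_1/c_1$, we obtain
\begin{equation}\label{eq-pass}
\E_Xh_{\mathbf f}(X,y)\le(C_5\bs)^r\quad\text{and}\quad\E_Yh_{\mathbf f}(x,Y)\le(C_5\bs)^r\qquad\text{for all }x,y .
\end{equation}

Let $\mathcal E_2$ be the event that, for every spread tuple $\mathbf f$ of $k+1$ true pairs and every $L\le l\le2L$,
\begin{equation}\label{eq-E2}
\Big\|\big(\exp(\ii\omega_lR^\circ(e,e'))\big)_{e,e'\in F_{\mathbf f}}\Big\|_{\op}\le\frac{\gamma^2n}{4\cdot9^L},
\end{equation}
where $F_{\mathbf f}$ is the set of false pairs that pass $\mathbf f$ and conflict with none of its members.

\begin{lemma}\label{lem-E2}
The event $\mathcal E_2$ has probability $1-o(1)$.
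\end{lemma}

\begin{proof}
Fix $\mathbf f$ and $l$. Condition on the vectors whose indices occur in $\mathbf f$, assume that $\mathbf f$ is spread, and let $H$ be the set of the other indices. Put $p=81^{-L}(\log n)^{-7}$, which is at least $n^{-1/2}$ by \eqref{eq-Lk}. If $c_0\le C_5^{-2}$, the definition of $k$ gives $(C_5\bs)^k\le\bs^{k/2}\le p$. Since $\omega_l\ge\Omega$ and $L\le d$, the parameter $\lambda$ for $\omega=\omega_l$ satisfies
\[
n\lambda\le(2\pi K^2/C_2)^d\le 9^{-L}\cdot18\pi K^2/C_2
\]
once $C_2\ge18\pi K^2$. By \eqref{eq-pass}, Proposition~\ref{prop-false} applies to $h=h_{\mathbf f}$.

The matrix in \eqref{eq-E2} equals $W$ multiplied on both sides by the diagonal unitary matrix with entries $\exp(\ii\omega_l(\alpha(X_i)-\beta(Y_a)))$. So, except with probability $\exp(-\frac12\log^3n)$, its norm is at most
\[
Cn\,9^{-L}\big(18\pi K^2/C_2+(\log n)^{-1/2}\big).
\]
We fix $C_2$ so large that this implies \eqref{eq-E2}. There are only $n^{k+1}(L+1)=\exp(O(\log^2n))$ choices of $\mathbf f$ and $l$.
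\end{proof}

The last event protects us against wrong guesses of the seeds. Put
\[
r_*=\min\{d,\lfloor(\log n)/10\rfloor\},\qquad q_*=\gamma\,100^{-r_*-1}n,
\]
and note that $q_*\ge\sqrt n$ for large $n$. Let $\mathcal E_3$ be the event that, for every spread tuple $\mathbf f$ of $r_*+1$ pairs, true or false, every partial matching made of false pairs that pass $\mathbf f$ has fewer than $q_*$ members.

\begin{lemma}\label{lem-E3}
The event $\mathcal E_3$ has probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $p_*=(C_5\bs)^{r_*}$. If $r_*=d$, then $np_*\le(C_5c_0)^{r_*}$. Otherwise $n\le\ee^{20r_*}$, and we use $\bs\le c_0$. In both cases $np_*\le(\ee^{20}C_5c_0)^{r_*}$.

Fix $\mathbf f$, condition on $(X_i,Z_i)$ for all indices $i$ occurring in it, and assume that it is spread. Suppose that there is a partial matching as above with at least $q_*$ members. Discard the at most $4r_*+4$ pairs that contain an index occurring in $\mathbf f$. Each remaining pair $(i,a)$ shares an index with at most two others, one with first coordinate $a$ and one with second coordinate $i$. So we can select $q=\lceil q_*/4\rceil$ of them whose $2q$ indices are distinct. Such pairs pass $\mathbf f$ independently, each with probability at most $p_*$ by \eqref{eq-pass}. The conditional probability of this situation is therefore at most
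\[
\frac{(n^2p_*)^q}{q!}\le\big(4\ee\gamma^{-1}100^{r_*+1}np_*\big)^q\le\ee^{-q}\le\ee^{-\sqrt n/4},
\]
provided that $c_0$ is small. There are $\exp(O(\log^2n))$ tuples, so a union bound completes the proof.
\end{proof}

\begin{cor}\label{cor-good}
The event $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability $1-o(1)$.
\end{cor}

\begin{proof}
Combine Proposition~\ref{prop-true} with Lemmas~\ref{lem-E1}, \ref{lem-E2} and \ref{lem-E3}.
\end{proof}

In the next three lemmas we fix a sample in $\mathcal E$ and an arbitrary corruption with $m\le n/12$. The only randomness left is that of the algorithm.

\begin{lemma}\label{lem-large-core}
With probability at least $1-\exp(-\gamma^2n/8)$, the algorithm records a core of size at least $n/5$.
\end{lemma}

\begin{proof}
At least $n-m-\gamma n$ true pairs are clean and have a regular index. By (iii), we can choose from them, one at a time, a spread tuple $\mathbf f=(f_0,\dots,f_k)$, because each choice has to avoid at most $2\gamma n$ indices. We follow the run with these seeds.

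By \eqref{eq-regular},
\[
\sum_{i\text{ regular}}\ \sum_{s=1}^k\big(R^\circ((i,i),f_s)-R^\circ((i,i),f_0)\big)^2\le k\gamma\theta^2n .
\]
So $(i,i)$ passes $\mathbf f$ for all but at most $\gamma n$ regular indices $i$. Initially, $V$ therefore contains at least $n-m-2\gamma n-(k+1)\ge n-m-3\gamma n$ clean true pairs. Call an iteration of the inner loop \emph{active} if $V$ contains at least $\gamma n$ clean true pairs at its start.

Consider an active iteration. Let $M$ be the selected matrix, let $\Lambda=\|M\|_{\op}$, and let $F$ be the set of clean false pairs in $V$. By $\mathcal E_0$ we have $\Lambda\ge\gamma9^{-L}n/4$. Since $F\subset F_{\mathbf f}$, the event $\mathcal E_2$ shows that the $F\times F$ block of $M$ has norm at most $\gamma\Lambda$. The $F\times(V\setminus F)$ block has norm at most $\Lambda$, whatever the adversary has done. From $Mv=\Lambda u$ we get
\[
\|u_F\|\le\gamma+\|v_{V\setminus F}\|.
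\]
Thus $1-\|v_F\|^2\ge(\|u_F\|-\gamma)_+^2\ge\|u_F\|^2-2\gamma$. In other words, the pair drawn is clean and false with conditional probability at most $1/2+\gamma$.

Let $n_{\mathrm t}$, $n_{\mathrm f}$ and $n_{\mathrm c}$ count the active iterations that draw a clean true pair, a clean false pair, and a pair that is not clean. There are at most $n$ iterations, and each active one changes $n_{\mathrm f}-n_{\mathrm t}-n_{\mathrm c}$ by $\pm1$, with conditional mean at most $2\gamma$. By Azuma's inequality, with the stated probability,
\[
n_{\mathrm f}\le n_{\mathrm t}+n_{\mathrm c}+3\gamma n .
\]
Drawing $(i,a)$ deletes no true pairs other than $(i,i)$ and $(a,a)$. If $(i,a)$ is not clean, then at most one of these is clean. Fewer than $\gamma n$ clean true pairs remain after the last active iteration, so
\[
n-m-4\gamma n\le n_{\mathrm t}+n_{\mathrm c}+2n_{\mathrm f}\le3n_{\mathrm t}+3n_{\mathrm c}+6\gamma n .
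\]
Since $n_{\mathrm c}\le m\le n/12$, this gives $n_{\mathrm t}\ge0.218n$. Hence $I$ contains at least $0.217n$ clean true pairs with a regular index. By \eqref{eq-regular}, each of them agrees with all but at most $\gamma n$ of them. So they all belong to $\core(I)$.
\end{proof}

The largest core may come from wrong seeds, so the next lemma covers all partial matchings. Its proof is the common neighborhood argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST54}.

\begin{lemma}\label{lem-verify}
For every partial matching $I$, the set $\core(I)$ contains at most $\gamma n$ clean false pairs.
\end{lemma}

\begin{proof}
Let $F_{-1}$ be the set of these pairs, and suppose that $|F_{-1}|>\gamma n$. Each of them agrees with at least $n/10-m\ge n/60$ clean members of $I$. We choose clean pairs $f_0,\dots,f_{r_*}\in I$ and sets $F_{-1}\supset F_0\supset\dots\supset F_{r_*}$ in turn.

At step $s$, call a clean $f\in I$ \emph{allowed} if $s=0$ or if $(f_0,\dots,f_{s-1},f)$ is spread. Since $I$ is a partial matching, (iii) shows that at most $2\gamma n$ of its clean members are not allowed. So every member of $F_{s-1}$ agrees with at least $n/60-2\gamma n\ge n/100$ allowed pairs. As $|I|\le n$, there is an allowed pair $f_s$ with which at least $|F_{s-1}|/100$ members of $F_{s-1}$ agree. Let $F_s$ be the set of those members.

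At the end, $\mathbf f=(f_0,\dots,f_{r_*})$ is spread and $|F_{r_*}|\ge q_*$. Every $e\in F_{r_*}$ satisfies $|R^\circ(e,f_s)|\le\theta/2$ for all $s$, and so it passes $\mathbf f$. This contradicts $\mathcal E_3$.
\end{proof}

It remains to analyze lines~\ref{line-score} and \ref{line-greedy}. These do not use $\bs$, which is why the final error depends on $\sigma$ only. Put $\ell_a=C_6\sigma(\sqrt d+\|X_a\|+\|Z_a\|)$. By \eqref{eq-row} and (ii), we can fix $C_6$ so that on $\mathcal E_1$, for every $a\in[n]$,
\begin{equation}\label{eq-ell}
|\Delta_{aj}+g_j|\le\ell_a\quad\text{for all but at most $2\gamma n$ indices }j .
\end{equation}
Call $a$ \emph{crowded} if $\min\{\|X_i-X_a\|,\|Y_i-Y_a\|\}\le4\ell_a/c_1$ for some $i\ne a$. Let $N$ be the number of crowded indices.

\begin{lemma}\label{lem-refine}
Suppose that $|J|\ge n/5$. If $a$ is not crowded and $\widehat\pi(a)\ne a$, then one of the two vertices of $(a,a)$ is corrupted or is matched by $\widehat\pi$ to a corrupted vertex. Consequently $\dH(\widehat\pi,\pi^*)\le2m+N$.
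\end{lemma}

\begin{proof}
We may assume that $(a,a)$ is clean. Call a member of $J$ \emph{reliable} if it is a clean true pair $(j,j)$ with $|\Delta_{aj}+g_j|\le\ell_a$. By Lemma~\ref{lem-verify} and \eqref{eq-ell}, the number of members that are not reliable is at most
\begin{equation}\label{eq-unreliable}
n/12+3\gamma n<|J|/2-\gamma n .
\end{equation}
For all $i$ and $j$ we have the identities
\begin{align*}
R^\circ((i,a),(j,j))&=\alpha(X_i)-\beta(Y_a)+\langle X_i-X_a,X_j\rangle+(\Delta_{aj}+g_j),\\
R^\circ((a,i),(j,j))&=\alpha(X_a)-\beta(Y_i)+\langle Y_a-Y_i,Y_j\rangle+(\Delta_{aj}+g_j).
\end{align*}
Taking $i=a$ and using \eqref{eq-unreliable}, we get $\score(a,a)\le2\ell_a$.

Now let $i\ne a$, and suppose that $(i,a)$ is clean with $\score(i,a)\le2\ell_a$. By \eqref{eq-unreliable}, the interval that defines this score contains the residuals of more than $\gamma n$ reliable pairs $(j,j)$. By the first identity, the corresponding numbers $\langle X_i-X_a,X_j\rangle$ lie in an interval of length $4\ell_a<c_1\|X_i-X_a\|$. This contradicts (iv). In the same way, the second identity shows that $\score(a,i)>2\ell_a$ if $(a,i)$ is clean.

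So $(a,a)$ is examined before every other clean pair that conflicts with it. Since it was rejected, an accepted pair that is not clean conflicts with it. That pair matches a vertex of $(a,a)$ to a corrupted vertex, which proves the first claim. For the second, at most $m$ true pairs contain a corrupted vertex, and at most $m$ contain a vertex matched to a corrupted vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-almost}]
Corollary~\ref{cor-good} and Lemmas~\ref{lem-large-core} and \ref{lem-refine} give \eqref{eq-main} with probability $1-o(1)$. To bound $\E N$, condition on $(X_a,Z_a)$ and apply (A2) and \eqref{eq-volume} to $X_i$ and $Y_i$ for each $i\ne a$. By the moment bound after \eqref{eq-mgf},
\begin{equation}\label{eq-EN}
\E N\le2n^2\,\E\Big[\Big(\frac{20K\ell_1}{c_1\sqrt d}\Big)^d\Big]\le n^2(C_0\sigma)^d .
\end{equation}
If $\sigma=o(n^{-1/d})$, this equals $n(C_0\sigma n^{1/d})^d=o(n)$, and Markov's inequality applies.

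For the running time we show that $k=O(1+\kappa)$. The definition of $L$ gives $L/\log(1/\bs)=O(1+\kappa)$. If $\bs\le(\log n)^{-1/4}$, then $\log\log n/\log(1/\bs)\le4$. Otherwise, since $dn^{2/d}\ge2\log n$, we have $d\bs^2n^{2/d}\ge2\sqrt{\log n}\ge\log\log n$, and so $\log\log n/\log(1/\bs)\le\kappa$.

Finally, let $\bs\le c_0\eta n^{-1/d}$, and put $x=\log d+d^{-1}\log n$. Then $d\bs^2n^{2/d}\le d\eta^2\le x$. If $\log n\ge d\log d$, then $\log(1/\bs)\ge d^{-1}\log n\ge x/2$. Otherwise $\eta^2\le2d^{-1}\log d\le2d^{-1/2}$, so $\bs\le d^{-1/4}n^{-1/d}$ and $\log(1/\bs)\ge x/4$. In both cases $\kappa\le4$.
\end{proof}

\subsection{Proofs of Exact Recovery}

Below the exact recovery threshold no index is crowded, so no further event is needed.

\begin{proof}[Proof of Theorem~\ref{thm-exact}]
If $\sigma=o(n^{-2/d})$, then \eqref{eq-EN} gives $\Pb(N\ge1)\le(C_0\sigma n^{2/d})^d=o(1)$. By Corollary~\ref{cor-good} and Lemma~\ref{lem-large-core}, with probability $1-o(1)$ the event $\mathcal E$ holds, $|J|\ge n/5$ and $N=0$. Lemma~\ref{lem-refine} then applies to every index $a$, which is the assertion of the theorem.
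\end{proof}

This also completes the proof of Theorem~\ref{thm-general}. We finish with both recovery statements for the distance model.

\begin{proof}[Proof of Theorem~\ref{thm-distance}]
Standard Gaussian vectors satisfy (A1) and (A2). The matrices \eqref{eq-distance} have the form \eqref{eq-general} with $\alpha(x)=-\|x\|^2/2$ and $\beta(y)=(\sigma^2d-\|y\|^2)/2$. Thus
\[
\alpha(X_1)-\beta(X_1+\sigma Z_1)=\sigma\langle X_1,Z_1\rangle+\frac{\sigma^2}2\big(\|Z_1\|^2-d\big),
\]
and this has second moment $\sigma^2d+\sigma^4d/2\le2\sigma^2d$. If the term $\sigma^2d$ is omitted from \eqref{eq-distance}, the second moment is $\sigma^2d+\sigma^4d(d+2)/4$, which is again at most $2\sigma^2d$ when $\sigma^2d\le1$. So (A3) holds in both cases, and Theorem~\ref{thm-general} applies.
\end{proof}

\end{document}
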